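# The pruning time of EM for overparameterized Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

When EM fits a Gaussian mixture with too many components to $N$ samples, it is known in model cases to reach parameter error $N^{-1/4}$ after about $N^{1/2}$ iterations. We show that if the weights are learned, this error level is a plateau of length about $N^{5/4}$. For any ground truth, dimension and number of fitted components, EM started near a clustered minimizer keeps all of its components for at least order $N^{5/4}$ iterations. With probability bounded below, its error remains at least of order $N^{-1/4}$ throughout. Population EM keeps the components forever. Conversely, all but $N^{5/4+o(1)}$ iterates have the parametric error $N^{-1/2}$ in Wasserstein-1 distance, provided that the data are univariate or there is one extra component. In the remaining cases, the only alternative is an approximate strict saddle. We assume no quantitative separation and impose no penalty or constraint. The mechanism is a small tilt of the ravine of the loss, caused by third-order sampling noise.

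## 1 Introduction

Let $\phi_z$ be the density of $\mathcal N(z,I_d)$. We observe independent samples $X_1,\dots,X_N$ from a *teacher* $p^\star=\sum_{\ell=1}^m\pi_\ell^\star\phi_{\mu_\ell^\star}$ with distinct means and positive weights. We fit a *student* $p_\theta=\sum_{i=1}^n\pi_i\phi_{\mu_i}$, where $\theta=(\mu,\pi)$ has positive weights and $n>m$. Writing $P_N$ for the sample average, the EM algorithm [DLR77] is
$$
\pi_i^+=P_N\psi_i,\qquad \mu_i^+=\frac{P_N[\psi_iX]}{P_N\psi_i},\qquad\text{where}\quad \psi_i=\frac{\pi_i\phi_{\mu_i}}{p_\theta}.
\tag{1}
$$
Population EM uses the expectation $P$ under $p^\star$ in place of $P_N$.

Extra components help gradient EM converge globally [XFD24, ZXFD25]. Their cost is that several students gather around one teacher, where the loss is very flat. Wang, Charisopoulos and Fazel [WCF26] describe this region as a *ravine* and traverse it quickly with Polyak steps. Their theory concerns the population loss with frozen weights, and they leave finite samples and learned weights open. Their last experiment finds that redundant students are typically still active after 50 iterations.

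With frozen weights, redundancy has a lasting statistical cost. For a symmetric, equally weighted pair fitted to one Gaussian, EM reaches error $N^{-1/4}$ in about $N^{1/2}$ iterations, and this error is sharp [D+20].

### 1.1 Our contributions

We consider finite samples and learned weights together, and ask:

> *Does EM ever remove its redundant components, and how long does it take?*

Population EM, started near a clustered minimizer, never removes them. Sampling noise does remove them, on a time scale much longer than those studied previously. On an event of probability bounded below, the trajectory has three phases.

| Iterations | Weights | Error in $W_1$ |
|---|---|---|
| $t\lesssim N^{1/2}$ | settle at positive values | $O(t^{-1/2})$ |
| $N^{1/2}\lesssim t\ll N^{5/4}$ | move by $o(1)$ | $\asymp N^{-1/4}$ |
| all but $N^{5/4+o(1)}$ | extra students are emptied or merged | $O(N^{-1/2})$ |

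Our contributions are:

1. A proof of the first two rows for all $m,n,d$ (Theorem 3.2).
2. A proof of the last row when $d=1$ or $n=m+1$, and in all other cases up to time spent at strict saddles (Theorem 3.3).
3. The limiting trajectory of the weights in the basic example (Proposition 3.1).
4. A threshold at $N^{-5/4}$ for the stopping tolerance of EM (Corollary 4.1).

**Notation and basic constructions.** The teacher, $n$ and $d$ are fixed as $N\to\infty$. The loss is $\mathcal L_N(\theta)=P_N\log(p^\star/p_\theta)$, with population version $\mathcal L$. The error $W(\theta)$ is the Wasserstein-1 distance between the mixing measures of student and teacher. The *noise level* $\eta$ is a norm of $P_N-P$, defined in Appendix A. It satisfies $\eta=O_P(N^{-1/2})$, and $\eta=0$ for population EM.

The *step length* $s$ and the *negative curvature* $\lambda$ are
$$
s(\theta)^2=\sum_i\Big(\sqrt{\pi_i^+}-\sqrt{\pi_i}\Big)^2+\sum_i\pi_i^+|\mu_i^+-\mu_i|^2,
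$$
$$
\lambda(\theta)=\max\Big\{-\nabla^2\mathcal L_N(\theta)[\dot\theta,\dot\theta]\;:\;\sum_i\dot\pi_i=0,\ \ \sum_i\big(\dot\pi_i^2/\pi_i+\pi_i|\dot\mu_i|^2\big)\le1\Big\}.
$$

Fix $\gamma>0$ and a partition $[n]=\bigsqcup_\ell S_\ell$ into nonempty clusters. We call $\theta_0$ an *$r$-clustered start* if
$$
\pi_i\ge2\gamma,\qquad |\mu_i-\mu_\ell^\star|\le r\quad(i\in S_\ell),\qquad \Big|\sum_{i\in S_\ell}\pi_i-\pi_\ell^\star\Big|\le r .
$$
These are points near the exact clusterings of [WCF26]. The *pruning time* of a trajectory $(\theta_t)$ and the *dispersion* are
$$
\tau=\inf\{t:\min_i\pi_i(t)<\gamma\},\qquad V(\theta)=\sum_\ell\sum_{i,j\in S_\ell}|\mu_i-\mu_j|^2 .
$$

## 2 Related work

**EM and gradient EM for Gaussian mixtures.** Xu, Fazel and Du [XFD24] prove global convergence of gradient EM for one teacher. Zhou et al. [ZXFD25] treat separated teachers with nearly optimal weight updates, obtaining an $O(t^{-2})$ loss bound and polynomial sample complexity. Balanov and Bendory [BB26] prove global convergence of univariate population EM with free weights. The closest finite-sample analysis is that of Dwivedi et al. [D+20], which concerns the time scale $N^{1/2}$. Polyanskiy and Sellke [PS25] show that, for generic univariate data, EM converges locally linearly to the nonparametric maximum likelihood estimator, with data-dependent constants.

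**Overparameterization, estimation rates, and pruning.** The rate $N^{-1/4}$ goes back to Chen [Che95]. For likelihood maximizers it is developed in [HN16, MH22, ZV26], and weak limits at this scale are studied in [LPRH26]. Our bound in $W_1$ is compatible with an error of $N^{-1/4}$ in $W_2$, which a misplaced mass of $N^{-1/2}$ already produces. It is also compatible with minimax lower bounds, since our teacher is fixed. Heinrich and Kahn [HK18] explain this distinction and construct estimators with pointwise rate $N^{-1/2}$. Rousseau and Mengersen [RM11] show that suitable priors make the posterior empty the extra components. Our subject is the time that the unmodified iteration (1) takes to do so.

**Loss landscapes and singularities.** Ravines of functions with quartic growth were analyzed by Davis, Drusvyatskiy and Jiang [DDJ25]. Plateaus near overlapping components, and cumulant expansions like the one in Section 3.1, appear in Amari, Park and Ozeki [APO06]. We use Lindsay's gradient function [Lin83], the cone of limiting scores from likelihood ratio theory [DG97, LS03], and the particle metric of [Chi22]. The idea of bounding gradient trajectories through nearly critical values comes from tame geometry [Yom83, Kur98].

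## 3 Main results

### 3.1 A tilted ravine

We begin with $p^\star=\mathcal N(0,1)$ and two students with means $\mu_1>\mu_2$ and weights $w,1-w$. The variables
$$
Z_2=\sqrt{N/2}\,P_N[X^2-1],\qquad Z_3=\sqrt{N/6}\,P_N[X^3-3X]
$$
are asymptotically independent standard normals. Let $k_2,k_3$ be the second and third cumulants of the mixing measure. Once the mean has been fitted, a formal expansion gives
$$
\mathcal L_N\approx\text{const}+\frac{k_2^2}{4}-\frac{Z_2k_2}{\sqrt{2N}}-\frac{Z_3k_3}{\sqrt{6N}},\qquad k_3=k_2^{3/2}\frac{1-2w}{\sqrt{w(1-w)}} .
$$
If $Z_2>0$, the terms in $k_2$ create a ravine at $k_2\asymp N^{-1/2}$, along which $w$ is free. The last term tilts its floor by $N^{-1/2}\cdot N^{-3/4}=N^{-5/4}$. The tilt is monotone in $w$, so it pushes one weight towards zero. The following proposition makes this heuristic precise.

**Proposition 3.1 (Limiting trajectory).** *In this example, fix an $r$-clustered start with $r$ sufficiently small. Let $w_\infty$ be the limit of $w$ under population EM. For every $T_0>0$,*
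$$
\mathbf 1_{\{Z_2>0\}}\sup_{\sqrt N\le t\le\min(\tau,\,T_0N^{5/4})}\left|\int_{w_\infty}^{w(t)}\sqrt{u(1-u)}\,du+\frac{\sqrt6}{12}Z_3\big|\sqrt2Z_2\big|^{3/2}\frac{t}{N^{5/4}}\right|\longrightarrow0
$$
*in probability.*

### 3.2 The plateau for arbitrary mixtures

**Theorem 3.2 (No pruning before $N^{5/4}$).** *There are $r,c,C,p_0>0$, depending only on the teacher, the partition and $\gamma$, such that the following hold for EM from any $r$-clustered start, whenever $\eta\le r$.*

*(i) We have $\tau\ge c\eta^{-5/2}$. For $1\le t_0\le t\le\tau$,*
$$
W(\theta_t)\le C(\eta+1/t)^{1/2},\qquad |\pi(t)-\pi(t_0)|\le C\big(1/t_0+\eta^{1/2}+t\eta^{5/2}\big).
$$

*(ii) Under population EM, every weight converges to a limit of at least $\gamma$. If $V(\theta_0)>0$, then $\mathcal L(\theta_t)\asymp t^{-2}$ as $t\to\infty$.*

*(iii) For every $\beta>0$ there is $M$ such that, for large $N$, the following has probability at least $p_0-\beta$. Every such trajectory with $V(\theta_0)\ge N^{-1/2}$ satisfies*
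$$
W(\theta_t)\ge N^{-1/4}/M\qquad\text{for all }t\le\tau .
$$

In the example of Section 3.1, the proof gives $p_0=1/2$.

### 3.3 The end of the plateau

**Theorem 3.3 (Parametric error).** *There is $L_0>0$, depending only on the teacher and $n$, with the following property. For all $\beta,a,\kappa>0$ there is $M$ such that, for large $N$, both statements below hold with probability at least $1-\beta$.*

*(i) Every EM trajectory has at most $N^{a+\kappa}$ iterates with $s(\theta_t)>N^{-a}$.*

*(ii) Let $\theta$ have its means in the convex hull of the data, with $\mathcal L_N(\theta)\le L_0$ and $s(\theta)\le N^{-5/4}/M$. Then either*
$$
W(\theta)\le MN^{-1/2},
$$
*or $d\ge2$, $n\ge m+2$ and $\lambda(\theta)\ge N^{-5/4}/M$.*

After one EM step the means lie in the convex hull of the data, and the loss never increases. We may therefore apply (i) with $a$ slightly above $5/4$, and then (ii). Clustered starts satisfy $\mathcal L_N\le L_0$ when $r$ and $\eta$ are small (Lemma C.1). Together with Theorem 3.2, this gives the following.

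**Corollary 3.4 (The exponent $5/4$).** *Suppose that $d=1$ or $n=m+1$. For all $\beta,\kappa>0$ there is $M$ such that, for large $N$:*

*(i) With probability at least $1-\beta$, every trajectory with $\mathcal L_N(\theta_0)\le L_0$ has $W(\theta_t)\le MN^{-1/2}$ for all but $N^{5/4+\kappa}$ values of $t$.*

*(ii) With probability at least $p_0-\beta$, every trajectory from an $r$-clustered start with $V(\theta_0)\ge N^{-1/2}$ has*
$$
N^{5/4}/M\le\tau\le N^{5/4+\kappa}.
$$

**Proof sketch.** Put $h(z)=P_N[\phi_z/p_\theta]-1$ and $g=\log(1+h)$. Then (1) reads
$$
\log\pi_i^+=\log\pi_i+g(\mu_i),\qquad \mu_i^+=\mu_i+\nabla g(\mu_i).
\tag{2}
$$
Both bounds come from the error formula of the trapezoid rule. With $e=y-x$,
$$
\Lambda_{x,y}(u):=\big(\nabla u(x)+\nabla u(y)\big)\cdot e-2\big(u(y)-u(x)\big)=\int_0^1\xi(1-\xi)\,\nabla^3u(x+\xi e)[e,e,e]\,d\xi .
\tag{3}
$$
On the plateau, $g$ has size $N^{-1/2}$ and neighboring students are $N^{-1/4}$ apart. Once their means have settled, (2) and (3) show that the ratio of their weights drifts at speed $O(N^{-5/4})$. This gives Theorem 3.2.

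A slower drift forces a third derivative of $g$ to vanish in the limit. This imposes one more equation than there are free parameters, so it happens with probability zero. Finally, a quantitative Sard theorem shows that EM cannot sustain speed $N^{-5/4}$ for more than $N^{5/4+o(1)}$ steps.

## 4 Implementation: when to stop

In practice EM stops when its steps become small. Let $\hat\theta_a$ be the first iterate with $t\ge1$ and $s(\theta_t)\le N^{-a}$.

**Corollary 4.1 (Critical tolerance).** *Fix an $r$-clustered start with $V(\theta_0)>0$. With probability tending to one, $\hat\theta_a$ is reached within $N^{a+o(1)}$ iterations.*

*(i) If $0<a<5/4$, then $W(\hat\theta_a)\gtrsim N^{-1/4}$ with probability at least $p_0/2$ for large $N$.*

*(ii) If $a>5/4$, and $d=1$ or $n=m+1$, then $W(\hat\theta_a)=O_P(N^{-1/2})$.*

*Proof.* The iteration bound and (ii) follow from Theorem 3.3. If $a<5/4$, then by Theorem 3.2(i) EM stops before $\tau$ with probability tending to one. Now apply Theorem 3.2(iii). ∎

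### Discussion and future work

Freezing the weights and passing to the population limit each hide the last phase of EM. Our description of that phase has three limitations. First, when $d\ge2$ and $n\ge m+2$, we do not bound the time spent at the saddles in Theorem 3.3. Their curvature suggests the same exponent, but we have not proved this. Second, the general upper bound loses a factor $N^{o(1)}$, and it counts inaccurate iterates without bounding the time of the last one. Third, our constants come from compactness arguments and are not explicit in $d$, $n$ or the teacher.

# Appendix

## A Background

### A.1 Notation and standing estimates

Write $\phi=\phi_0$ and $p=p_\theta$. Let $B_\ell$ be the closed ball about $\mu_\ell^\star$ whose radius is the smaller of $1$ and a third of the least distance between teachers. Define the discrepancy
$$
\delta(\theta)=\sum_\ell\Big(\Big|\sum_{\mu_i\in B_\ell}\pi_i-\pi_\ell^\star\Big|+\Big|\sum_{\mu_i\in B_\ell}\pi_i(\mu_i-\mu_\ell^\star)\Big|+\sum_{\mu_i\in B_\ell}\pi_i|\mu_i-\mu_\ell^\star|^2\Big)+\sum_{\mu_i\notin\bigcup_\ell B_\ell}\pi_i .
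$$
Let $p_{\rm in}$ be the part of $p$ contributed by students inside the balls. Taylor expansion in the means gives the first bound below. The second holds whenever $\delta\le1/2$:
$$
\big|\partial_x^\alpha\big((p_{\rm in}-p^\star)/\phi\big)\big|\le C_\alpha\delta\,e^{C|x|},\qquad p\ge ce^{-C|x|}\phi .
\tag{4}
$$
Any mixture $q$ with $q\ge ce^{-C|x|}\phi$ satisfies
$$
|\partial^\alpha\log(q/\phi)|\le C_\alpha(1+|x|)^{|\alpha|}\qquad(|\alpha|\ge1).
\tag{5}
$$
Indeed, these derivatives are the cumulants of the posterior law of the mean given $x$. As in [JZ09], its moments are controlled by $\mathbb E[e^{|\mu-x|^2/2}\mid x]=\phi(0)/q(x)\le e^{C(1+|x|)^2}$.

Let $H$ be the Hilbert space with norm
$$
\|f\|_H^2=\sum_{|\alpha|\le d}\int|\partial^\alpha f|^2e^{-0.499|x|^2}dx,
$$
and set $\eta=\|P_N-P\|_{H^*}$. Sobolev embedding on unit balls gives $|f(x)|^2\le Ce^{0.499(|x|+1)^2}\|f\|_H^2$, and the right side is $P$-integrable. By the central limit theorem in Hilbert space, $G_N=\sqrt N(P_N-P)$ converges in law in $H^*$ to a centered Gaussian $\mathbb G$ with $\operatorname{Var}\mathbb G(f)=\operatorname{Var}_Pf$. In particular $\eta=O_P(N^{-1/2})$. Testing against $e^{C\sqrt{1+|x|^2}}\in H$ also gives $P_Ne^{C|X|}\lesssim1+\eta$.

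Call $\theta$ *admissible* if $\eta\, e^{|\mu_i|^2/9}\le1$ for all $i$. This holds if $\eta\le N^{-1/3}$ and all $|\mu_i|^2\le3\log N$. Note that $\max_j|X_j|^2\le3\log N$ with probability tending to one.

### A.2 Auxiliary results

We use two published results.

**Fact 1** (Bulinskaya's lemma [AW09, Proposition 6.11]). *Let $Y$ be a random $C^1$ map from an open subset of $\mathbb R^q$ to $\mathbb R^{q+1}$. If the vectors $Y(t)$ have uniformly bounded densities, then almost surely $Y$ has no zero.*

**Fact 2** (Quantitative Sard theorem [Yom83; YC04, Chapter 1]). *Let $f$ be a polynomial of degree at most $k$ on a ball of radius at most one in $\mathbb R^q$. Its values on $\{|\nabla f|\le\sigma\}$ can be covered by $C(q,k)$ intervals of length $\sigma$.*

**Lemma A.1.** *(i) $\mathcal L_N(\theta)-\mathcal L_N(\theta^+)\ge s(\theta)^2/2$.*

*(ii) For each $\delta_0>0$ there is $L_0>0$ such that $\mathcal L_N(\theta)\le L_0$ and $\eta\le L_0$ imply $\delta(\theta)\le\delta_0$.*

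*Proof.* (i) The loss decreases by at least the gain in the EM surrogate. This gain is $\mathrm{KL}(\pi^+\|\pi)+\frac12\sum_i\pi_i^+|\mu_i^+-\mu_i|^2\ge s^2/2$.

(ii) Let $q=(p+p^\star)/2$ and $f=\log(q/p^\star)$. By (5) and $|f|\le C(1+|x|^2)$, we have $\|f\|_H\le C$. Concavity of the logarithm and Pinsker's inequality give
$$
-\tfrac12\mathcal L_N(\theta)\le P_Nf\le-\tfrac18\|p-p^\star\|_1^2+C\eta .
$$
If $\|p-p^\star\|_1\to0$, characteristic functions show that the mixing measures converge weakly, and hence $\delta\to0$. ∎

The next lemma reduces probabilistic statements to statements about deterministic sequences.

**Lemma A.2 (Transfer).** *Let $\Omega\subset H^*$ be Borel, and let $\Pi_M$ be a property of samples that weakens as $M$ grows. Suppose that, whenever $N_k\to\infty$, $M_k\to\infty$ and $G_{N_k}\to G\in\Omega$, the $k$th sample satisfies $\Pi_{M_k}$ for infinitely many $k$. Then for each $\beta>0$ there is $M$ such that $\Pi_M$ holds with probability at least $\mathbb P(\mathbb G\in\Omega)-\beta$ for large $N$.*

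*Proof.* Each $G\in\Omega$ has an integer $M(G)$ such that $\Pi_{M(G)}$ holds whenever $N\ge M(G)$ and $\|G_N-G\|<1/M(G)$. Otherwise we could construct a sequence violating the hypothesis. Let $O_M$ be the union of these open balls over all $G$ with $M(G)\le M$. The sets $O_M$ increase and cover $\Omega$. By the portmanteau theorem, $\liminf_N\mathbb P(G_N\in O_M)\ge\mathbb P(\mathbb G\in O_M)$. ∎

## B Geometry near the teacher

For $G\in H^*$ and a compactly supported distribution $\nu$, define
$$
F_G(z)=G(\phi_z/p^\star),\qquad (\nu\phi)(x)=\nu\big(z\mapsto\phi_z(x)\big),\qquad K\nu(z)=\int\frac{\phi_z\,(\nu\phi)}{p^\star}\,dx .
$$
Taking Fourier transforms shows that $\nu\phi\ne0$ when $\nu\ne0$. Therefore
$$
\nu(K\nu)=\int(\nu\phi)^2/p^\star>0\qquad(\nu\ne0).
\tag{6}
$$
The distributions that arise below have the form
$$
\nu(u)=\sum_\ell\Big(a_\ell u(\mu_\ell^\star)+b_\ell\cdot\nabla u(\mu_\ell^\star)+\tfrac12\langle\Sigma_\ell,\nabla^2u(\mu_\ell^\star)\rangle\Big)+\sum_{j=1}^Jw_ju(z_j).
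\tag{7}
$$
Here $\Sigma_\ell\succeq0$, $w_j>0$, and the $z_j$ are distinct from each other and from the teachers. We call $\nu$ *critical for $G$* if $D=F_G-K\nu$ satisfies
$$
D=0\text{ and }\nabla D=0\text{ at every }\mu_\ell^\star\text{ and }z_j,\qquad \nabla^2D(\mu_\ell^\star)\Sigma_\ell=0\text{ for every }\ell .
\tag{8}
$$
In that case $\nu(D)=0$.

**Lemma B.1 (Rescaled limits).** *Consider a sequence of samples, admissible parameters and scales $\varepsilon\to0$, with $\delta=O(\varepsilon)$ and $(P_N-P)/\varepsilon\to G$ in $H^*$. The population case is allowed. Suppose that the means are bounded or that $s=O(\varepsilon^{3/2})$. Along a subsequence, the following hold.*

*(i) Each mean converges or tends to infinity. In the latter case, $\pi_i\lesssim\varepsilon(e^{-c|\mu_i|^2}+\sqrt\varepsilon)$.*

*(ii) For some $\nu$ of the form (7) and every smooth $u$,*
$$
\varepsilon^{-1}\Big(\sum_{\mu_i\text{ convergent}}\pi_iu(\mu_i)-\sum_\ell\pi_\ell^\star u(\mu_\ell^\star)\Big)\to\nu(u).
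$$
*Moreover, $\nu=0$ only if $\delta=o(\varepsilon)$.*

*(iii) Let $I_\ell$ index the means tending to $\mu_\ell^\star$, and label the heaviest of them $0$. The limits $y_i=\lim\sqrt{\pi_i/\varepsilon}\,(\mu_i-\mu_0)$, $i\in I_\ell$, exist and span the range of $\Sigma_\ell$.*

*(iv) $D_\varepsilon:=h/\varepsilon$ converges to $D=F_G-K\nu$ in $C^\infty_{\rm loc}$. Each convergent mean satisfies*
$$
\pi_i\big(D_\varepsilon(\mu_i)^2+|\nabla D_\varepsilon(\mu_i)|^2\big)\lesssim s^2/\varepsilon^2 .
\tag{9}
$$

*(v) If $s=o(\varepsilon^{3/2})$, then $\nu$ is critical for $G$.*

*Proof.* We pass to subsequences freely.

(i) Suppose that $R=|\mu_i|\to\infty$, and put $A=\int p\psi_i^2$. Since $\pi_i=\int p\psi_i$, we have $\pi_i^2\le A$. By (5),
$$
\|\psi_i\|_H^2\lesssim\int\psi_i^2(1+|x|+R)^{2d}e^{-0.499|x|^2}dx .
$$
On $|x|\le5R$, (4) gives $e^{-0.499|x|^2}\lesssim e^{0.025R^2+CR}p$. On $|x|>5R$, we have $\psi_i^2\lesssim\pi_i^2e^{0.4|x|^2+C|x|}$. It follows that $\|\psi_i\|_H\lesssim e^{R^2/50}\sqrt A$.

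Next, $p\ge p_{\rm in}+\pi_i\phi_{\mu_i}$. By (4) and Cauchy–Schwarz,
$$
\pi_i^+-\pi_i=(P_N-P)\psi_i+\int(p^\star-p)\psi_i\le C\big(\eta e^{R^2/50}+\delta\big)\sqrt A-A .
$$
The left side is at least $-2s\sqrt{\pi_i}\ge-2s\sqrt\delta\ge-C\varepsilon^2$. Therefore
$$
\sqrt A\lesssim\eta e^{R^2/50}+\varepsilon .
\tag{10}
$$
On the unit ball about $\mu_i$ we have $p\lesssim e^{-R^2/3}+\varepsilon$. Since $A=\pi_i^2\int\phi_{\mu_i}^2/p$, this yields $\pi_i\lesssim\sqrt A\,(e^{-R^2/6}+\sqrt\varepsilon)$. Now $\eta\lesssim\varepsilon$, and admissibility gives $\eta\sqrt\varepsilon\lesssim\varepsilon\sqrt\eta\le\varepsilon e^{-R^2/18}$. Substituting (10) proves (i).

We will also need that, for every fixed $C$,
$$
\int e^{C|x|}\phi\,\psi_i=o(\varepsilon).
\tag{11}
$$
On $|x|\le R/2$ we have $\phi_{\mu_i}\le\phi$, so this region contributes $O(\pi_i)=o(\varepsilon)$. By Cauchy–Schwarz and (10), its complement contributes $O(\sqrt A\,e^{-R^2/20})=o(\varepsilon)$.

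(ii) Since $\delta=O(\varepsilon)$, a student converging to a point other than a teacher has weight $O(\varepsilon)$. These students produce the terms $w_ju(z_j)$, after we combine equal limits and discard zero coefficients. For $i\in I_\ell$, put $u_i=\mu_i-\mu_\ell^\star$. The quantities
$$
\varepsilon^{-1}\Big(\sum_{I_\ell}\pi_i-\pi_\ell^\star\Big),\qquad\varepsilon^{-1}\sum_{I_\ell}\pi_iu_i,\qquad\varepsilon^{-1}\sum_{I_\ell}\pi_iu_iu_i^\top
$$
are bounded. Let $a_\ell,b_\ell,\Sigma_\ell$ be their limits. Taylor's theorem gives the convergence, because $\sum_{I_\ell}\pi_i|u_i|^3=o(\varepsilon)$. If all coefficients of $\nu$ vanish, then (i) and the definition of $\delta$ give $\delta=o(\varepsilon)$.

(iii) The weighted mean $\bar\mu$ of $I_\ell$ is within $O(\varepsilon)$ of $\mu_\ell^\star$. So we may replace $u_i$ by $\mu_i-\bar\mu$ in the definition of $\Sigma_\ell$. Since $\pi_0\gtrsim1$, for every vector $v$,
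$$
\sum_{I_\ell}\pi_i\big(v\cdot(\mu_i-\bar\mu)\big)^2\asymp\sum_{I_\ell}\pi_i\big(v\cdot(\mu_i-\mu_0)\big)^2 .
$$
Hence $v^\top\Sigma_\ell v\asymp\sum_i(v\cdot y_i)^2$.

(iv) We have
$$
h(z)=(P_N-P)[\phi_z/p]-\int\phi_z\,(p-p^\star)/p .
\tag{12}
$$
By (4), (5) and dominated convergence, $\phi_z/p\to\phi_z/p^\star$ in $H$. The first term, divided by $\varepsilon$, therefore tends to $F_G(z)$. In the second term, escaping students contribute $o(\varepsilon)$ by (11). The rest of $(p-p^\star)/\varepsilon$ tends pointwise to $\nu\phi$ and is dominated by $Ce^{C|x|}\phi$. The same argument applies to each $z$-derivative, locally uniformly in $z$. Finally, (9) follows from (2) and $h(\mu_i)\to0$.

(v) The right side of (9) is now $o(\varepsilon)$. Each teacher and each $z_j$ is the limit of a student with $\pi_i\gtrsim\varepsilon$, so $D$ and $\nabla D$ vanish there. For $i\in I_\ell$ we have $\pi_i\le\pi_0$, so (9) also gives
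$$
\nabla^2D(\mu_\ell^\star)y_i=\lim\sqrt{\pi_i/\varepsilon}\,\big(\nabla D_\varepsilon(\mu_i)-\nabla D_\varepsilon(\mu_0)\big)=0 .
$$
Now use (iii). ∎

**Corollary B.2 (Łojasiewicz inequality above the noise).** *There are $\delta_0,c,C_0>0$ such that every admissible $\theta$ with $C_0\eta\le\delta\le\delta_0$ satisfies $s\ge c\delta^{3/2}$.*

*Proof.* Otherwise there is a sequence with $\varepsilon:=\delta\to0$, $\eta=o(\varepsilon)$ and $s=o(\varepsilon^{3/2})$. Lemma B.1 gives $\nu\ne0$ that is critical for $G=0$. Then $\nu(K\nu)=-\nu(D)=0$, contradicting (6). ∎

## C Trajectory analysis on the plateau

In this section, constants may also depend on $\gamma$, but not on $r$. For a small $\delta_1\le\delta_0$, assume $\eta\le\delta_1$ and let
$$
\mathcal U=\{\theta:\ \pi_i\ge\gamma/2\text{ and }\mu_i\in B_\ell\text{ for all }\ell\text{ and }i\in S_\ell,\ \ \delta(\theta)\le\delta_1\}.
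$$
All points of $\mathcal U$ are admissible.

**Lemma C.1.** *If $\delta_1$ is small enough, the following hold on $\mathcal U$.*

*(i) $|\mu_i-\mu_\ell^\star|^2\lesssim\delta$ for $i\in S_\ell$, and $\sqrt V\lesssim W\lesssim\sqrt\delta$. On the balls, $g$ and its first three derivatives are $O(\delta+\eta)$.*

*(ii) $c\delta^2-C\eta^2\le\mathcal L_N\le C(\delta^2+\eta^2)$.*

*(iii) $\delta\lesssim V+s+\eta$.*

*Proof.* Part (i) follows from the definitions, (4) and (12), since $p=p_{\rm in}$.

For (ii), (4) gives $\mathcal L\le\int(p-p^\star)^2/p\lesssim\delta^2$. Suppose that $\mathcal L=o(\delta^2)$ along a sequence with $\delta\to0$. Lemma B.1(ii) gives $(p-p^\star)/\delta\to\nu\phi\ne0$ pointwise, contradicting Pinsker's inequality and Fatou's lemma. Thus $\mathcal L\asymp\delta^2$. Next,
$$
\log\frac p{p^\star}=\int_0^1\frac{p-p^\star}{p^\star+\xi(p-p^\star)}\,d\xi
$$
has $H$-norm $O(\delta)$ by (4) and (5). Hence $|\mathcal L_N-\mathcal L|\lesssim\eta\delta$, which proves (ii).

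If (iii) fails, there is a sequence with $\varepsilon:=\delta\to0$ and $V+s+\eta=o(\varepsilon)$. In Lemma B.1 we then have $G=0$, $J=0$ and all $\Sigma_\ell=0$. By (9), $D$ and $\nabla D$ vanish at the teachers. So $\nu(K\nu)=0$ with $\nu\ne0$, contradicting (6). ∎

### C.1 Proof of Theorem 3.2(i)

Put $\omega_t=\eta+1/(t+1/r)$, and use subscripts for quantities evaluated at $\theta_t$. We first show that
$$
\theta_t\in\mathcal U,\qquad\delta_t\lesssim\omega_t,\qquad\sum_{t\le u<\tau}s_u^2\lesssim\omega_t^2\qquad(t\le\tau).
\tag{13}
$$
Suppose that $\theta_0,\dots,\theta_t\in\mathcal U$, and let $C_1$ be large. Whenever $\mathcal L_N(\theta_u)>C_1\eta^2$, Lemma C.1(ii) gives $\delta_u\ge C_0\eta$ and $\mathcal L_N(\theta_u)\lesssim\delta_u^2$. By Corollary B.2 and Lemma A.1,
$$
\mathcal L_N(\theta_{u+1})\le\mathcal L_N(\theta_u)-c\,\mathcal L_N(\theta_u)^{3/2}.
$$
The loss is nonincreasing and $\mathcal L_N(\theta_0)\lesssim r^2$. Hence $\mathcal L_N(\theta_t)\lesssim\omega_t^2$ and $\delta_t\lesssim\omega_t\le2r$. By (2), the next step changes each mean and log-weight by $O(r)$. If $t<\tau$ and $r$ is small, it follows that $\theta_{t+1}\in\mathcal U$. This proves the first two claims of (13). The third follows from Lemma A.1(i) and $\mathcal L_N\ge-C\eta^2$ on $\mathcal U$.

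Let $i,j$ belong to the same cluster. By (2), (3) and Lemma C.1(i), step $u$ changes $\log(\pi_i/\pi_j)$ by
$$
|g(\mu_i)-g(\mu_j)|\lesssim s_u\,\omega_u^{1/2}+\omega_u^{5/2}.
$$
Divide the steps from $t_0$ to $t$ into blocks on which $u+1/r\in[b,2b)$, where $b=2^k(t_0+1/r)$. By Cauchy–Schwarz and (13), each block satisfies
$$
\sum_us_u\lesssim\sqrt b\,(\eta+1/b).
\tag{14}
$$
It therefore changes the log-ratio by $O(1/b+\sqrt b\,\eta^{3/2}+b\eta^{5/2})$. Sum these geometric series, and then use $\sqrt b\,\eta^{3/2}\le\eta^{1/2}+b\eta^{5/2}$ and $\eta\le r$. The total weight of each cluster is within $\delta$ of $\pi_\ell^\star$, so we obtain
$$
|\pi(t)-\pi(t_0)|\lesssim\frac1{t_0+1/r}+\eta^{1/2}+t\eta^{5/2}\qquad(0\le t_0\le t\le\tau).
$$
If $\tau$ is finite, some weight moves by more than $\gamma$ between times $0$ and $\tau$. For small $r$, this forces $\tau\ge c\eta^{-5/2}$. The bound on $W$ follows from (13) and Lemma C.1(i). ∎

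### C.2 Proof of Theorem 3.2(ii) and (iii)

For $i,j$ in the same cluster, (2) gives
$$
\mu_i^+-\mu_j^+=(I+Q_{ij})(\mu_i-\mu_j),
\tag{15}
$$
where $Q_{ij}$ is the average of $\nabla^2g$ over the segment between the two means. Lemma C.1 then yields
$$
V_{t+1}\ge V_t/2,\qquad V_{t+1}\ge V_t\,e^{-C(V_t+s_t+\eta)}\qquad(t<\tau).
\tag{16}
$$

**Part (ii).** If $\eta=0$, part (i) shows that $\tau=\infty$ and that the weights converge. By (16), $1/V_{t+1}\le e^{Cs_t}(1/V_t+C)$, and $\sum_ts_t\lesssim1$ by (14). Hence $\delta_t\gtrsim V_t\gtrsim1/(t+1/V_0)$. Together with (13) and Lemma C.1(ii), this gives $\mathcal L(\theta_t)\asymp t^{-2}$.

**Part (iii).** By (6), for each $G$ there is a unique $\nu_0$ of the form (7), with $J=0$ and all $\Sigma_\ell=0$, such that $D_0=F_G-K\nu_0$ and its gradient vanish at the teachers. Let
$$
\Omega_+=\{G:\nabla^2D_0(\mu_\ell^\star)\succ0\text{ whenever }|S_\ell|\ge2\},\qquad p_0=\mathbb P(\mathbb G\in\Omega_+).
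$$
To see that $p_0>0$, let $\tilde F=F_{\mathbb G}+Z$ with $Z$ an independent standard normal. For every nonzero compactly supported distribution $\zeta$,
$$
\operatorname{Var}\zeta(\tilde F)=\zeta(K\zeta)>0.
\tag{17}
$$
The operator $K$ maps the teacher's mixing measure to the constant $1$. Replacing $F_{\mathbb G}$ by $\tilde F$ therefore only shifts the coefficients $a_\ell$ and leaves $D_0$ unchanged. By (17), the Hessians of $D_0$ at the teachers form a nondegenerate Gaussian vector of symmetric matrices. Thus $p_0>0$.

Now take a sequence with $G_N\to G\in\Omega_+$, and put $\varepsilon=N^{-1/2}$. We claim that there is $c_0>0$ such that, for large $N$,
$$
\theta\in\mathcal U\ \text{ and }\ \max(V(\theta),s(\theta))\le c_0\varepsilon\quad\Longrightarrow\quad V(\theta^+)\ge V(\theta).
$$
Otherwise there are counterexamples with $V+s=o(\varepsilon)$. By Lemma C.1(iii), they have $\delta=O(\varepsilon)$. Lemma B.1 gives $J=0$, $\Sigma_\ell=0$ and, through (9), $D=D_0$. Then $Q_{ij}/\varepsilon\to\nabla^2D_0(\mu_\ell^\star)\succ0$, and (15) gives a contradiction.

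Combining the claim with (16), whenever $t<\tau$ and $V_t\le c_0\varepsilon$ we have
$$
V_{t+1}\ge V_t\exp\big(-C's_t\mathbf 1_{\{s_t>c_0\varepsilon\}}\big).
$$
These exponents have a bounded sum. The times $t\le1/\varepsilon$ contribute $O(1)$ by (14). The later times contribute at most $C'\sum s_t^2/(c_0\varepsilon)=O(\varepsilon)$ by (13). Since $V_{t+1}\ge V_t/2$ at every step, $V_t\gtrsim\min(V_0,\varepsilon)$ for all $t\le\tau$. The conclusion follows from $W\gtrsim\sqrt V$ and Lemma A.2. ∎

### C.3 Proof of Proposition 3.1

By Lemma A.2, it suffices to treat a sequence $G_N\to G$ along which $Z_2$ has a positive limit. We write $Z_2,Z_3$ also for the limits, and put $\varepsilon=N^{-1/2}$. In this example,
$$
F_G''(0)=\sqrt2Z_2,\qquad F_G'''(0)=\sqrt6Z_3,\qquad K\nu(z)=a+bz+\tfrac12\Sigma z^2\quad\text{when }J=0 .
$$
In particular $G\in\Omega_+$, so $V_t\gtrsim\varepsilon$ until time $\tau$.

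Each fixed iterate converges to its population counterpart by (12). Theorem 3.2(i) then gives $w(\lceil\sqrt N\rceil)\to w_\infty$. By (15), $e=\mu_1-\mu_2$ stays positive. For $\sqrt N\le t<\tau$, (2) and (3) show that one step changes $\log\frac w{1-w}$ by
$$
-\tfrac1{12}g'''(\xi)e^3+O(s_t\sqrt\varepsilon),\qquad\xi\in[\mu_2,\mu_1].
$$
By (13), the error terms sum to $O(\varepsilon^{1/4})$ over $O(\varepsilon^{-5/2})$ steps. The main term is always $O(\varepsilon^{5/2})$, and only $O(\varepsilon^{-3/2})$ steps have $s_t>\varepsilon^{7/4}$. Those steps are negligible.

Lemma B.1(v) applies to any sequence chosen from the other steps. Since $V_t\gtrsim\varepsilon$, the limit has $\Sigma>0$. Hence $D''(0)=0$, that is, $\Sigma=\sqrt2Z_2$. So, uniformly over these steps,
$$
w(1-w)e^2/\varepsilon\to\sqrt2Z_2,\qquad g'''(\xi)/\varepsilon\to\sqrt6Z_3 .
$$
The derivative of $\int^w\sqrt{u(1-u)}\,du$ with respect to $\log\frac w{1-w}$ is $(w(1-w))^{3/2}$. Summing the increments proves the proposition. ∎

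## D Leaving the plateau

### D.1 Counting long steps: proof of Theorem 3.3(i)

Put $R=\sqrt{3\log N}$ and assume $\max_j|X_j|\le R$. Then $|\mu_i|\le R$ for $t\ge1$. Let $f(\alpha,\mu)$ be the loss with weights $\pi_i\propto e^{\alpha_i}$. Its partial gradients are $\pi_i-\pi_i^+$ and $-\pi_i^+(\mu_i^+-\mu_i)$, so $|\nabla f|\lesssim s$.

Represent an iterate by $(\alpha,\mu)$ with $\alpha_i=\log\max(\pi_i,N^{-a-7})$. At each data point, $\phi_{\mu_i}/p\le e^{2R^2}=N^6$. This truncation therefore changes the loss and its gradient by $o(N^{-a})$. The representatives lie in a set of diameter $O(\log N)$ in $\mathbb R^{n(d+1)}$. The derivatives of log-sum-exp are bounded, so near this set the derivatives of $f$ of order $k\ge1$ are $O_k(R^k)$.

Cover the set by balls of radius $N^{-(a+1)/k}$. For a large fixed $k$, at most $N^{\kappa/2}$ balls are needed. On each ball, $f$ is within $N^{-a}$, in $C^1$ norm, of its Taylor polynomial of degree $k$. By Fact 2, for each $\sigma\ge N^{-a}$, the losses of all iterates with $s\le2\sigma$ lie in $O(N^{\kappa/2})$ intervals of length $O(\sigma)$.

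The loss never increases, and it drops by at least $\sigma^2/2$ after an iterate with $s>\sigma$. Each interval thus accounts for $O(1+1/\sigma)$ iterates with $\sigma<s\le2\sigma$. Since $s\lesssim R$, only $O(\log N)$ values $\sigma=2^jN^{-a}$ are needed. The total is $O(N^{a+\kappa/2}\log N)$, which is less than $N^{a+\kappa}$ for large $N$. ∎

### D.2 Generic noise

**Lemma D.1.** *Almost surely, every $\nu$ critical for $\mathbb G$ has the following properties at every teacher $\ell$.*

*(i) If $\Sigma_\ell=0$, then $\nabla^2D(\mu_\ell^\star)$ is invertible.*

*(ii) There is no unit $v\in\operatorname{range}\Sigma_\ell$ such that $\nabla^3D(\mu_\ell^\star)[v,v,\cdot]$ vanishes on $\operatorname{range}\Sigma_\ell$.*

*Proof.* As in Section C.2, we may replace $F_{\mathbb G}$ by $\tilde F$. Fix $J$ and the ranks $r_\ell$ of the matrices $\Sigma_\ell$. The distributions (7) of this type form a manifold of dimension
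$$
q=(m+J)(d+1)+\sum_\ell\Big(r_\ell d-\frac{r_\ell(r_\ell-1)}2\Big).
$$
Locally, choose for each $\ell$ a smooth orthonormal frame $e_1,\dots,e_d$ whose first $r_\ell$ vectors span $\operatorname{range}\Sigma_\ell$. The Hessian condition in (8) says that $\partial_{e_i}\partial_{e_j}D(\mu_\ell^\star)=0$ for $i\le r_\ell$ and $j\ge i$. Thus (8) consists of exactly $q$ equations.

A failure of (i) adds a unit null vector, which has $d-1$ parameters, and $d$ equations. A failure of (ii) adds $r_\ell-1$ parameters and $r_\ell$ equations. In either case there is one more equation than there are parameters.

The equations have the form $\zeta_k(\tilde F)=\zeta_k(K\nu)$. The $\zeta_k$ are linearly independent, finitely supported distributions that depend smoothly on the parameters. By (17), the left sides form a nondegenerate Gaussian vector. Apply Fact 1 on countably many relatively compact charts, and take a union over types. ∎

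### D.3 Short steps imply pruning: proof of Theorem 3.3(ii)

Choose $L_0$ from Lemma A.1(ii) and Corollary B.2. We restrict to samples with $\max_j|X_j|^2\le3\log N$, and put $\varepsilon=N^{-1/2}$. By Lemma A.2, it suffices to consider a sequence with $G_N\to G$, where $G$ has the properties in Lemma D.1, and parameters in the stated region such that
$$
s=o(\varepsilon^{5/2}),\qquad\text{and}\qquad d=1\ \text{ or }\ n=m+1\ \text{ or }\ \lambda=o(\varepsilon^{5/2}).
$$
We must show that $W=O(\varepsilon)$ along a subsequence.

The parameters are admissible and have $\delta\le\delta_0$. Corollary B.2 gives $\delta=O(\varepsilon)$, so Lemma B.1 applies and $\nu$ is critical. Fix a teacher $\ell$ and put $T=\nabla^3D(\mu_\ell^\star)$.

**Step 1: a split cluster has a direction with no cubic term.** Suppose that $\Sigma_\ell\ne0$. Call $j\in I_\ell$ *significant* if $y_j\ne0$. For such $j$, put $e_j=\mu_j-\mu_0$, $t_j=|e_j|$ and $v_j=y_j/|y_j|$. Then $\pi_jt_j^2\asymp\varepsilon$, and in particular $t_j^2\gtrsim\varepsilon$. By (9),
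$$
|D_\varepsilon|+|\nabla D_\varepsilon|=o(\varepsilon t_j)=o(t_j^3)\qquad\text{at both }\mu_j\text{ and }\mu_0 .
\tag{18}
$$
Let $i$ be the significant student farthest from $\mu_0$, and write $t=t_i$ and $v=v_i$. By (3) and (18), $T[v,v,v]=0$.

If $d=1$ or $n=m+1$, then $\Sigma_\ell$ has rank one by Lemma B.1(iii), and this already contradicts Lemma D.1(ii). In the remaining case we show that $T[v,v,v_j]=0$ for every significant $j\ne i$. The $v_j$ span $\operatorname{range}\Sigma_\ell$, so this gives the same contradiction. We may assume that $t_j/t$ converges.

**Step 2: students at different scales.** Suppose that $t_j/t\to0$. Taylor expansion of the gradient and (18) give
$$
\nabla^2D_\varepsilon(\mu_0)[e_k,\cdot]=-\tfrac12T[e_k,e_k,\cdot]+o(t_k^2),\qquad k\in\{i,j\}.
$$
Symmetry of the Hessian implies $T[e_i,e_i,e_j]=O(t\,t_j^2)+o(t^2t_j)$. Dividing by $t^2t_j$ gives $T[v,v,v_j]=0$.

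**Step 3: students at the same scale.** Suppose that $t_j\asymp t$. Relabel the students $0,i,j$ as $1,2,3$, with student $1$ the lightest. Then $\pi_1t^2\lesssim\varepsilon$. Put $e=\mu_2-\mu_1$ and $e'=\mu_3-\mu_1$. For an edge $f$ of this triangle, directed away from a vertex $x$, (3) and (18) give
$$
T[f,f,f]=o(t^3),\qquad\nabla^2D_\varepsilon(x)[f,\cdot]=-\tfrac12T[f,f,\cdot]+o(t^2).
\tag{19}
$$
In particular, $\nabla^2D_\varepsilon(x)[f,f]=o(t^3)$.

Vary only these three students, in the direction
$$
\dot\pi=(2\pm2,\,-2,\,\mp2),\qquad(\pi_1\dot\mu_1,\,\pi_2\dot\mu_2,\,\pi_3\dot\mu_3)=(e\pm e',\,e,\,\pm e').
$$
Its squared norm in the definition of $\lambda$ is $O(1/\pi_1)$. The first variation $\dot p(x)$ is $\Lambda_{\mu_1,\mu_2}\pm\Lambda_{\mu_1,\mu_3}$ applied to $z\mapsto\phi_z(x)$. By (3) and (4), $P_N[(\dot p/p)^2]=O(t^6)$. Differentiating the loss twice gives
$$
\begin{aligned}
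-\nabla^2\mathcal L_N[\dot\theta,\dot\theta]&=\sum_{k=1}^3\Big(\pi_k\nabla^2h(\mu_k)[\dot\mu_k,\dot\mu_k]+2\dot\pi_k\,\dot\mu_k\cdot\nabla h(\mu_k)\Big)-P_N[(\dot p/p)^2]\\
&=\frac\varepsilon{\pi_1}\Big(\pm2\nabla^2D_\varepsilon(\mu_1)[e,e']+o(t^3)\Big).
\end{aligned}
$$
The second line uses (18), (19) and $\pi_1t^6/\varepsilon=O(t^4)$.

For both signs, the left side is at most $C\lambda/\pi_1=(\varepsilon/\pi_1)\,o(t^3)$, because $t^2\gtrsim\varepsilon$. Hence $\nabla^2D_\varepsilon(\mu_1)[e,e']=o(t^3)$. By (19), both $T[e,e,e']$ and $T[e',e',e]$ are $o(t^3)$. By multilinearity, $T$ is $o(t^3)$ on any three edges of the triangle. Since $t_j\asymp t$, this gives $T[v,v,v_j]=0$.

**Step 4: conclusion.** We have shown that $\Sigma_\ell=0$ for every $\ell$. By Lemma D.1(i), $\nabla^2D(\mu_\ell^\star)$ is invertible. In the original labels, (9) then gives
$$
\pi_i|\mu_i-\mu_0|^2\lesssim\pi_i|\nabla D_\varepsilon(\mu_i)-\nabla D_\varepsilon(\mu_0)|^2=o(\varepsilon^3)\qquad(i\in I_\ell).
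$$
The weighted mean of $I_\ell$ is within $O(\varepsilon)$ of $\mu_\ell^\star$. Hence $\sum_{I_\ell}\pi_i|\mu_i-\mu_\ell^\star|=O(\varepsilon)$. The total weight of $I_\ell$ is $\pi_\ell^\star+O(\varepsilon)$.

Every other student satisfies $\pi_i(1+|\mu_i|)=O(\varepsilon)$. For convergent means this follows from $\delta=O(\varepsilon)$. For escaping means it follows from Lemma B.1(i) and $|\mu_i|^2\le3\log N$. Moving each student to its nearest teacher and then correcting the teacher weights therefore costs $O(\varepsilon)$. Thus $W=O(N^{-1/2})$. ∎
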